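# On the Gap between Quadratic and Linear Convergence of the Levenberg-Marquardt Method without Error Bound Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Yuan [5] proved that, under a local error bound, the Levenberg-Marquardt method with $\mu_k=\|F(x_k)\|^\delta$ converges quadratically for every $\delta\in[1,2]$. This paper asks which rates are possible when the error bound is dropped and nothing is put in its place. For $F\in C^3$ and $\delta\in[1,4/3]$, we show that every generated sequence converging to a solution either converges quadratically, or has ratios of successive errors with lower limit at least $1/2$. The interval is exact. In particular, for every $\delta>4/3$ there is a cubic system with a sequence of order strictly between 1 and 2. For $C^\infty$ systems with rank deficiency one, the alternative holds for all $\delta\in[1,2)$ and can fail at $\delta=2$. In both ranges, the sequences that stay near a solution and converge to it quadratically fill a Lipschitz manifold whose dimension is the rank of the Jacobian there.

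*AMS Subject Classifications:* 65H10, 65K05, 90C30.

*Keywords:* Singular nonlinear equations, Levenberg-Marquardt method, order of convergence.

## 1. Introduction

We are concerned with the system

$$F(x)=0,\tag{1.1}$$

where $F:R^n\to R^m$ is smooth and has Jacobian $J(x)$. The solution set is written $X^*$, and all norms are 2-norms. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg-Marquardt method is the iteration

$$x_{k+1}=x_k+d_k,\qquad d_k=-(J_k^TJ_k+\mu_kI)^{-1}J_k^TF_k,\tag{1.2}$$

where $d_k=0$ if $F_k=0$. A standard choice of the parameter is

$$\mu_k=\alpha\|F_k\|^\delta,\qquad \alpha>0,\quad\delta>0.\tag{1.3}$$

Suppose that the local error bound $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)$ holds. Yamashita and Fukushima [13] obtained a quadratic rate for $\delta=2$. Fan and Yuan [5] showed that the iterates themselves converge quadratically for every $\delta\in[1,2]$. For $\delta<1$ the order is $1+\delta$ [4]. Later work is surveyed in [6].

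Many singular problems have no such error bound. One of them is the Powell singular function, the first test problem of [5]. The rate results known to us then rest on a substitute condition. Hölderian error bounds give upper estimates for the error, including orders between 1 and 2 [1], [11]. Under 2-regularity in a null direction of the Jacobian, Izmailov, Kurennoy and Solodov [9] proved linear convergence with ratio $1/2$ from a starlike set of starting points. Their result covers (1.2) with $\delta=2$ and extends Griewank's theorem for Newton's method [7]. Newton's method itself can behave in a complicated way near a singular root [8]. For instance, Yamagishi [12] found a Cantor family of curves of quadratically convergent starting points.

Here we ask which rates of convergence (1.2) can have when only smoothness is assumed, and whether the exponents in $[1,2]$ still behave alike.

**Definition 1.1:** *Let $x_k\to\bar x$ and $e_k=\|x_k-\bar x\|$. The convergence is quadratic if $e_{k+1}\le Qe_k^2$ for some constant $Q$ and all large $k$. It is slow if all $e_k>0$ and*

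$$\liminf_{k\to\infty}\frac{e_{k+1}}{e_k}\ge\frac12 .$$

*It has exact order $p>1$ if $e_{k+1}/e_k^p$ has a finite positive limit.*

We prove that if $F\in C^3$ and $1\le\delta\le4/3$, then every sequence (1.2)–(1.3) that converges to a solution does so quadratically or slowly. There is no condition on the rank of the Jacobian, on the higher derivatives, or on the solution set. Thus, in this range, any superlinear estimate improves automatically to a quadratic one. The statement is false for every other $\delta>0$, even for polynomial systems.

Section 2 proves this gap theorem, and extends it to $1\le\delta<2$ for $C^\infty$ systems with rank deficiency one. Section 3 determines the quadratically convergent sequences near a given solution. Section 4 shows that both ranges of $\delta$ are sharp.

## 2. The Gap in the Rate of Convergence

We fix $\bar x\in X^*$ and work under the following assumptions.

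**Assumption 2.1:** *Near $\bar x$, one of the following holds:*

*(a) $F\in C^2$ and $\delta=1$;*

*(b) $F\in C^3$ and $1\le\delta\le4/3$;*

*(c) $F\in C^\infty$, $\operatorname{rank}J(\bar x)\ge n-1$ and $1\le\delta<2$.*

**Assumption 2.2:** *There are constants $c_1,c_2>0$ such that*

$$c_1\|F_k\|^\delta\le\mu_k\le c_2\|F_k\|\qquad\text{whenever }\|F_k\|\le1 .$$

For $\delta\ge1$ this includes (1.3), and it also allows adaptive choices of $\mu_k$.

We take $\bar x=0$. Let $A=J(0)$, let $A^\dagger$ be its pseudo-inverse, and let $\mathcal N$ be its null space. Denote by $P=A^\dagger A$ and $\Pi=I-P$ the orthogonal projectors onto $\mathcal N^\perp$ and $\mathcal N$. To study one step, from $x$ to $x^+=x+d$, we drop the index $k$ and write

$$e=\|x\|,\qquad u=Px,\qquad v=\Pi x,\qquad u^+=Px^+,\qquad v^+=\Pi x^+ .$$

The symbols $O$ and $o$ refer to $x\to0$ and are uniform in the admissible $\mu$. When $F(x)\ne0$, put $H=J^TJ+\mu I$ and $M=H^{-1}J^TJ=I-\mu H^{-1}$. The singular value decomposition of $J$ shows that $M$ is symmetric with eigenvalues in $[0,1]$, and that

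$$\|\mu H^{-1}\|\le1,\qquad\|JH^{-1}J^T\|\le1,\qquad\|H^{-1}J^T\|\le\frac1{2\sqrt\mu}.\tag{2.1}$$

The first lemma is the part of the singular value argument of [5] that needs no error bound.

**Lemma 2.1:** *If $F\in C^2$ and $0<\mu\le c_2\|F(x)\|$, then*

*(a) $\|\mu H^{-1}J^T\|=O(e)$ and $\|\mu H^{-1}P\|=O(e)$;*

*(b) $\|F+Jd\|=O(e^2)$ and $\|u^+\|=O(e^2+e\|x^+\|)$.*

*Proof:* We have $\mu=O(e)$ and $J-A=O(e)$. So each singular value $\sigma$ of $J$ is either $O(e)$ or bounded away from zero. In both cases $\mu\sigma/(\sigma^2+\mu)=O(e)$, which is the first estimate. It follows that $\mu H^{-1}A^T=O(e)$, and $P=A^T(A^\dagger)^T$ gives the second.

By (1.2),

$$x^+=\mu H^{-1}x+H^{-1}J^T(Jx-F).\tag{2.2}$$

Since $Jx-F=O(e^2)$, part (a) and (2.1) give $Jx^+=O(e^2)$. Now (b) follows from the identities $F+Jd=Jx^+-(Jx-F)$ and $u^+=A^\dagger\big(Jx^++(A-J)x^+\big)$. □

To control $v^+$ we use the Lyapunov-Schmidt reduction. By the implicit function theorem, the equation $A^\dagger F(u+v)=0$ has a unique small solution $u=\psi(v)\in\mathcal N^\perp$ for each small $v\in\mathcal N$. Define

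$$g(v)=F(v+\psi(v)).$$

The maps $\psi$ and $g$ are as smooth as $F$. Both vanish at $0$, together with their first derivatives.

The next lemma is where the exponent $4/3$ arises. Its proof uses two facts from [2, Propositions 2.2.4 and 8.1.13]. First, a set defined by polynomial inequalities and quantifiers over real variables is semialgebraic. Second, if $0$ is in the closure of a semialgebraic set $Z$, then there is a real analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=0$ and $\gamma((0,1))\subset Z$. Differentiating along such a curve is the device commonly used to prove the Bochnak-Łojasiewicz inequality [3].

**Lemma 2.2:** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1)$. For every sufficiently small $v\in\mathcal N$ there exist $\theta\in[0,1/2]$ and $z\in\mathcal N$ such that*

$$\|z-\theta v\|\le\varepsilon\|v\|,\qquad\|g(v)-g'(v)z\|\le\varepsilon\|v\|\,\|g(v)\|^{\delta/2}.\tag{2.3}$$

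*Proof:* Let $t=\|v\|$, which we may assume positive. Unless stated otherwise we take $z=\theta v$.

*Case (a).* If $\|g(v)\|\le\varepsilon^2t^2$, take $\theta=0$. Otherwise take $\theta=1/2$. Then $g(v)-g'(v)v/2=o(t^2)$ by Taylor's formula, while $\varepsilon t\|g(v)\|^{1/2}\ge\varepsilon^2t^2$.

*Case (b).* Since $\|g(v)\|\le1$ for small $v$, it is enough to treat $\delta=4/3$. Taylor's formula gives a constant $C>0$ with $\|g(v)-g'(v)v/2\|\le Ct^3$. Let $K=(C/\varepsilon)^{3/2}$. Then (2.3) holds with $\theta=1/2$ if $\|g(v)\|\ge Kt^3$, and with $\theta=0$ if $\|g(v)\|\le\varepsilon^3t^3$. There remains the range

$$\varepsilon^3t^3<\|g(v)\|<Kt^3,\tag{2.4}$$

in which we take $\theta=1/3$ and choose $z$ as follows.

Let $G$ be the Taylor polynomial of $g$ of degree 3. Let $Z$ be the set of nonzero $v\in\mathcal N$ with $\|G(v)\|\le(K+1)\|v\|^3$ for which no $z\in\mathcal N$ satisfies

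$$\|z-v/3\|\le\varepsilon\|v\|,\qquad\|G(v)-G'(v)z\|\le\tfrac12\varepsilon^3\|v\|^3.\tag{2.5}$$

This set is semialgebraic. Suppose that $0$ is in its closure, and take a curve $\gamma$ as above. Write $\gamma(s)=as^j+O(s^{j+1})$ with $a\ne0$. The function $G(\gamma(s))$ is analytic and is $O(s^{3j})$ as $s\downarrow0$, so its series starts with a power at least $3j$. For $z(s)=s\gamma'(s)/(3j)$ we therefore have

$$z(s)=\tfrac13\gamma(s)+O(s^{j+1}),\qquad G'(\gamma(s))z(s)=\frac s{3j}\frac{d}{ds}G(\gamma(s))=G(\gamma(s))+O(s^{3j+1}).$$

So (2.5) holds at $v=\gamma(s)$ for small $s>0$, contradicting $\gamma(s)\in Z$.

Hence $Z$ misses a neighborhood of $0$. Since $g-G=o(t^3)$, every small $v$ satisfying (2.4) admits a $z$ with (2.5). Using also $g'-G'=o(t^2)$, we get

$$\|g(v)-g'(v)z\|\le\varepsilon^3t^3\le\varepsilon t\|g(v)\|^{2/3}.$$

*Case (c).* We identify $\mathcal N$ with $R$. If all derivatives of $g$ vanish at $0$, then $\|g(v)\|^{1-\delta/2}=o(t)$ and we take $\theta=0$. Otherwise $g(v)=av^j+O(t^{j+1})$ with $a\ne0$ and $j\ge2$. For $\theta=1/j$ we have $g(v)-g'(v)z=O(t^{j+1})=O(t\|g(v)\|)$, which suffices because $\delta<2$. □

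**Lemma 2.3:** *Under Assumptions 2.1 and 2.2, there is a constant $c_3$ such that, for all small $x$,*

$$\|u^+\|\le c_3e^2,\qquad\tfrac12\|v\|-o(e)\le\|v^+\|\le\|v\|+o(e).\tag{2.6}$$

*Proof:* If $F(x)=0$, then $x^+=x$ and $Au=O(e^2)$, so (2.6) holds. Let $F(x)\ne0$, and put $w=u-\psi(v)\in\mathcal N^\perp$. Then $w=O(e)$ and $F(x-w)=g(v)$. Since $A^\dagger F(x-w)=0$, we have $A^\dagger F(x)=w+O(e\|w\|)$. Hence

$$\|w\|=O(\|F(x)\|),\qquad\|g(v)\|=O(\|F(x)\|).\tag{2.7}$$

Choose $\theta$ and $z$ by Lemma 2.2, letting $\varepsilon$ tend to zero slowly enough as $v\to0$. Put $\tilde z=z+\psi'(v)z$, so that $\tilde z=\theta v+o(e)$. We have

$$F(x)=g(v)+J(x)w+O(\|w\|^2),\qquad g'(v)z=J(x-w)\tilde z=J(x)\tilde z+O(e\|w\|).$$

Together with (2.3) and (2.7), this gives $F=J(w+\tilde z)+\rho$, where

$$\|\rho\|\le o(e)\|F\|^{\delta/2}+O(e\|F\|)=o(e)\sqrt\mu .$$

The last step uses $\delta<2$ and $\mu\ge c_1\|F\|^\delta$. By (2.1), therefore, $d=-M(w+\tilde z)+o(e)$.

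Lemma 2.1(a) gives $Mw=w+O(e^2)$, and $x-w=v+O(e^2)$. Thus

$$x^+=(I-\theta M)v+o(e).\tag{2.8}$$

The symmetric matrix $I-\theta M$ has eigenvalues in $[1/2,1]$. In particular $x^+=O(e)$, so $u^+=O(e^2)$ by Lemma 2.1(b). The bounds for $v^+=x^+-u^+$ now follow from (2.8). □

**Theorem 2.1:** *Let Assumptions 2.1 and 2.2 hold, and let a sequence generated by (1.2) converge to $\bar x$. Then exactly one of the following is true:*

*(Q) the convergence is quadratic, and $\|F_k\|\ge c\,e_k$ for some $c>0$ and all large $k$;*

*(S) the convergence is slow, $\limsup e_{k+1}/e_k\le1$, and $\|F_k\|=O(e_k^2)$.*

*Proof:* Choose $b_0>0$ so that, for $e\le b_0$, (2.6) holds with $c_3e^2$ and both terms $o(e)$ at most $e/10$. If $0<e\le b_0$ and $\|v\|\ge\|u\|$, then $\|v\|\ge e/\sqrt2$, and so

$$\|v^+\|\ge\Big(\frac1{2\sqrt2}-\frac1{10}\Big)e>\frac e4>\|u^+\|.\tag{2.9}$$

Discard finitely many iterates, so that $e_k\le b_0$ for all $k$.

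Suppose that $\|v_k\|\le\|u_k\|$ for all $k$. Then

$$e_{k+1}\le\sqrt2\,\|u_{k+1}\|\le\sqrt2\,c_3e_k^2 .$$

Also $A^\dagger F_k=u_k+O(e_k^2)$ and $\|u_k\|\ge e_k/\sqrt2$. This gives (Q).

Otherwise $\|v_j\|>\|u_j\|$ for some $j$. By (2.9) and induction, $\|v_k\|>\|u_k\|$ and $e_{k+1}>e_k/4$ for all $k\ge j$. Hence $\|u_{k+1}\|\le16c_3e_{k+1}^2$. It follows that $\|F_k\|=O(e_k^2)$ and $\|v_k\|/e_k\to1$, and then (2.6) gives (S). The two cases clearly exclude each other. □

The theorem gives a test for quadratic convergence that involves only the residuals.

**Corollary 2.1:** *Let $F\in C^3(R^n,R^m)$, $1\le\delta\le4/3$, and let Assumption 2.2 hold. If*

$$\limsup_{k\to\infty}\|F_k\|^{1/k}<2^{-2/(2-\delta)},$$

*then $\{x_k\}$ converges quadratically to a solution. The bound is $1/4$ for $\delta=1$ and $1/8$ for $\delta=4/3$.*

*Proof:* By (2.1), $\|d_k\|=O(\|F_k\|^{1-\delta/2})$, so $\limsup\|d_k\|^{1/k}<1/2$. Hence $\{x_k\}$ converges to a solution and $\limsup e_k^{1/k}<1/2$. This excludes (S). □

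**Remark 2.1:** The constant $1/2$ cannot be increased. For $F(x)=cx^2$ with $c>0$ and the choice (1.3), the ratio $e_{k+1}/e_k$ tends to $1/2$ if $\delta>1$. If $\delta=1$ it equals $(2c+\alpha)/(4c+\alpha)$, which takes every value in $(1/2,1)$.

**Remark 2.2:** Theorem 2.1 also holds for $x_{k+1}=x_k+\tau_kd_k$ with $0<\tau_k\le1$, provided that $\tau_k=1$ whenever $\|F(x_k+d_k)\|\le\eta\|F_k\|$, for a fixed $\eta\in(0,1)$. This covers Algorithm 3.1 of [5] with an Armijo search starting from the unit step. Indeed, (2.6) gives $F(x+d)=O(e^2)$. So $\tau<1$ implies $F(x)=O(e^2)$, and hence $u=O(e^2)$. Then $P(x+\tau d)=O(e^2)$, and $x+\tau d=(I-\tau\theta M)v+o(e)$ by (2.8). Thus (2.6) holds for the shortened step too.

## 3. Quadratic Convergence without an Error Bound

We now determine which sequences are of type (Q). In this section $\mu_k$ is given by (1.3), so the method iterates a map $T(x)=x^+$. We write

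$$T(x)=\Pi x+E(x),\qquad K_b=\{x:\ \|v\|\le\|u\|\le b\}.$$

**Lemma 3.1:** *Let $F\in C^2$ and $1\le\delta<2$. For small $b>0$, the map $E$ is Lipschitz on $K_b$ with constant $1/8$. Moreover, $E(x)=O(e^{3-\delta})$ and $PE(x)=O(e^2)$ on $K_b$.*

*Proof:* We have $E(0)=0$. Consider small $x\ne0$ in the wider cone $\|u\|\ge e/3$. There $\|F\|$ is comparable to $e$, and $\mu$ is comparable to $e^\delta$. Lemma 2.1(a) gives $H^{-1}J^T=O(e^{1-\delta})$ and $\mu H^{-1}P=O(e)$. Also $\mu H^{-1}\Pi=\Pi-H^{-1}J^TJ\Pi$ and $J\Pi=O(e)$. Hence

$$\mu H^{-1}=\Pi+O(e^{2-\delta}).\tag{3.1}$$

By (2.2), $E(x)=O(e^{3-\delta})$, and then $PE(x)=u^+=O(e^2)$ by Lemma 2.1(b). Since $d=-u+E(x)$, we also have $d=O(e)$ and $\mu H^{-1}d=O(e^{3-\delta})$.

Differentiate $J^T(F+Jd)+\mu d=0$ along a unit vector $\dot x$, denoting derivatives by dots. This gives

$$T'(x)\dot x=\mu H^{-1}\dot x-H^{-1}\dot J^T(F+Jd)-H^{-1}J^T\dot Jd-\frac{\dot\mu}{\mu}\,\mu H^{-1}d .$$

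Here $F+Jd=O(e^2)$ and $\dot\mu/\mu=O(1/e)$, so each of the last three terms is $O(e^{2-\delta})$. By (3.1), $E'(x)=O(e^{2-\delta})$ in the wider cone.

Now let $x,x'\in K_b$ with $\|x'\|\le\|x\|$. If $\|x-x'\|\le\|x\|/4$, the segment joining them lies in the wider cone, and we use the bound on $E'$. Otherwise we use $\|E(x)\|+\|E(x')\|=O(\|x\|^{3-\delta})$. In both cases $\|E(x)-E(x')\|=O(b^{2-\delta})\|x-x'\|$. □

**Theorem 3.1:** *Let $F\in C^2$ near $\bar x=0$, and let $\mu_k$ be given by (1.3) with $1\le\delta<2$. There exist $b>0$ and a Lipschitz map $h$ with values in $\mathcal N$ and $h(u)=O(\|u\|^{3-\delta})$, such that the manifold*

$$W=\{u+h(u):\ u\in\mathcal N^\perp,\ \|u\|\le b\},$$

*of dimension $\operatorname{rank}J(\bar x)$, has the following properties.*

*(a) Every $x_0\in W$ generates a sequence that stays in $W$ and converges to $\bar x$ quadratically.*

*(b) Suppose that Assumption 2.1 holds. If a sequence lies in the ball $\|x\|\le b$, converges to $\bar x$, and has $x_0\notin W$, then it converges slowly.*

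*Proof:* We use a form of Hadamard's graph transform (see [10]). Take $b$ from Lemma 3.1, and for part (b) let also $b\le b_0$. Then

$$\|PT(x)\|=\|PE(x)\|\le\|u\|/4,\qquad x\in K_b.\tag{3.2}$$

Let $\mathcal H$ be the set of maps $h$ from $\{u\in\mathcal N^\perp:\|u\|\le b\}$ to $\mathcal N$ with $h(0)=0$ and Lipschitz constant at most 1. It is complete in the metric $\varrho(h_1,h_2)=\sup_{u\ne0}\|h_1(u)-h_2(u)\|/\|u\|$. Define

$$(\Gamma h)(u)=h(PE(x))-\Pi E(x),\qquad x=u+h(u)\in K_b .$$

Then $\Gamma h$ vanishes at $0$ and has Lipschitz constant at most $1/2$. Writing $x^{(i)}=u+h_i(u)$, we have

$$\|(\Gamma h_1-\Gamma h_2)(u)\|\le\varrho(h_1,h_2)\|PE(x^{(1)})\|+2\|E(x^{(1)})-E(x^{(2)})\|\le\tfrac12\varrho(h_1,h_2)\|u\|.$$

So $\Gamma$ has a fixed point $h\in\mathcal H$, and $\|h(u)\|\le2\|E(x)\|=O(\|u\|^{3-\delta})$. The equation $\Gamma h=h$ says that $T(W)\subset W$. On $W$ we thus have $\|T(x)\|\le\sqrt2\|PE(x)\|=O(e^2)$. With (3.2), this proves (a).

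For (b), suppose that the convergence is not slow. By the proof of Theorem 2.1, all $x_k$ lie in $K_b$. Put $\Delta(x)=v-h(u)$. For $x\in K_b$ and $x'=u+h(u)$ we have $\Delta(T(x'))=0$, and hence

$$\|\Delta(T(x))-\Delta(x)\|\le2\|E(x)-E(x')\|\le\tfrac14\|\Delta(x)\|.$$

Together with (3.2), this gives

$$(3/4)^k\|\Delta(x_0)\|\le\|\Delta(x_k)\|\le2\|u_k\|\le2b\,4^{-k}$$

for all $k$. So $\Delta(x_0)=0$, contrary to $x_0\notin W$. □

For example, take the Powell singular function and $1\le\delta\le4/3$. Then $W$ is a two-dimensional surface in $R^4$. Among the sequences that stay near the solution and converge to it, those starting on $W$ converge quadratically and all others converge slowly.

## 4. Sharpness of the Ranges of the Exponent

Throughout this section $\mu_k$ is given by (1.3), with $\alpha>0$ arbitrary. We first show that, for $C^3$ functions and $\delta>4/3$, every rate inside the gap occurs on an interval of starting points.

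**Theorem 4.1:** *Let $\delta>4/3$. There is $b>0$ with the following property. For any sequence with $z_0\le b$ and $0<z_{k+1}\le z_k/2$, there exists $F\in C^3(R,R)$, vanishing only at $0$, for which every $x_0\in[0.9z_0,1.1z_0]$ generates $x_k=z_k$ for all $k\ge1$.*

*Proof:* Since $3\delta>4$, we can choose $r>3$ with $\kappa=r\delta-2r+2>0$. For $\lambda\in[0,1/2]$, consider

$$f'(\xi)=\frac{f+\sqrt{f^2-4\varepsilon(\xi-\lambda)^2f^\delta}}{2(\xi-\lambda)},\qquad f(1)=1 .$$

For $\varepsilon=0$ the solution is $(\xi-\lambda)/(1-\lambda)$. So for small $\varepsilon\ge0$ there is a positive smooth solution on $[3/4,5/4]$, with $C^3$ norm bounded uniformly in $\lambda$ and $\varepsilon$. It satisfies

$$\frac{ff'}{f'^2+\varepsilon f^\delta}=\xi-\lambda .\tag{4.1}$$

Let $f_k$ be the solution for $\lambda=z_{k+1}/z_k$ and $\varepsilon=\alpha z_k^\kappa$. Take a smooth $\chi:R\to[0,1]$ supported in $(3/4,5/4)$ and equal to 1 near $[0.9,1.1]$. Set

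$$F(x)=|x|^r+\sum_k\chi(x/z_k)\big(z_k^rf_k(x/z_k)-|x|^r\big).$$

The terms of the sum have disjoint supports. For $x\ne0$ we have $F(x)>0$ and $F^{(j)}(x)=O(|x|^{r-j})$, $j\le3$. Hence $F\in C^3$. By (4.1), the method maps $[0.9z_k,1.1z_k]$ to the point $z_{k+1}$. □

These functions have limited smoothness, and case (c) of Theorem 2.1 rules out $C^\infty$ examples inside the gap when $n=1$ and $\delta<2$. One might therefore expect more smoothness to raise the threshold in general. It does not.

**Theorem 4.2:** *Let $\delta>4/3$, and let $p\in(1,2]$ be rational with $p<3\delta-3$. There exist $n$ and a polynomial map $F:R^n\to R^n$ of degree 3, with $F(0)=0$ and $J(0)=0$, for which some sequence (1.2)–(1.3) converges to $0$ with exact order $p$.*

*Proof:* We construct a system for which the Newton step sends a whole curve to the origin, and along which $\mu$ has little effect. A perturbation then lets the iterates return close to this curve at every step.

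*Step 1: the system.* Put $\sigma=p-1$. Choose an even integer $\ell\ge2$ such that $\sigma\ell$ is an integer and

$$\kappa:=3\delta-4-2/\ell>\sigma .$$

We use $n=\ell+1$ variables $y_0,\dots,y_\ell$, with the convention $y_{\ell+1}=y_\ell$. For $0\le j\le\ell$ define

$$\begin{aligned}
G_j(y)&=2y_jy_{j+1}-y_0^3,&\beta_j&=1+\tfrac j{2\ell},&\pi_j&=3&&(j\text{ even}),\\
G_j(y)&=2y_jy_{j+1}-y_0^2y_2,&\beta_j&=2-\tfrac{j-1}{2\ell},&\pi_j&=3+\tfrac1\ell&&(j\text{ odd}).
\end{aligned}$$

Let $D_t=\operatorname{diag}(t^{\beta_j})$ and $\Lambda_t=\operatorname{diag}(t^{\pi_j})$ for $t>0$. Since $\beta_0=1$, $\beta_2=1+1/\ell$ and $\beta_\ell=3/2$, we have $G(D_ts)=\Lambda_tG(s)$.

The $\beta_j$ take each of the values $1,1+1/\ell,\dots,2$ once, so $\beta_i=1+\sigma$ for some $i$. With $\mathbf e=(1,0,\dots,0)^T$, let

$$F(y)=G(y)+y_0^2y_i\,\mathbf e .$$

Then $F(D_ts)=\Lambda_t\Phi_t(s)$, where $\Phi_t(s)=G(s)+t^\sigma s_0^2s_i\,\mathbf e$.

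*Step 2: two invertible linear maps.* Let $\mathbf 1=(1,\dots,1)^T$ and $B=G'(\mathbf 1)$. Suppose that $Bh=0$. Rows 0 and 1 give $h_1=h_0/2$ and $h_2=h_0$. All rows then read $h_j+h_{j+1}=3h_0/2$. Thus $h_j=h_0$ for even $j$, and the last row gives $2h_0=3h_0/2$. Hence $h=0$, and $B$ is invertible.

Next let $S(y)=G'(y)y-G(y)$. Its components are $2(y_jy_{j+1}-y_0^3)$ for even $j$ and $2(y_jy_{j+1}-y_0^2y_2)$ for odd $j$. In particular $S(\mathbf 1)=0$. On the $n$-dimensional space of pairs $\zeta=(h,\theta)\in R^n\times R$ with $h_0=0$, define

$$L\zeta=\theta B\mathbf e-S'(\mathbf 1)h .$$

Components 0 and 1 of $L\zeta$ are

$$-\theta-2h_1\qquad\text{and}\qquad-2\theta-2h_1.\tag{4.2}$$

So $L\zeta=0$ implies $\theta=0$. Then $h_j+h_{j+1}$ equals $0$ for even $j$ and $h_2$ for odd $j$. This gives $h_j=jh_2/2$ for even $j$, while the last row gives $h_\ell=0$. Hence $h=0$, and $L$ is invertible. Put $\zeta^*=(h^*,\theta^*)=L^{-1}(2\mathbf e)$. By (4.2), $\theta^*=2$.

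*Step 3: the scaled iteration.* Let $t$ be small, $s$ close to $\mathbf 1$, and $y=D_ts$. Then $F(y)\ne0$, because $G(\mathbf 1)=\mathbf 1$. Also $J(y)=\Lambda_t\Phi_t'(s)D_t^{-1}$ is invertible. So $y^+$ is the next iterate if and only if

$$F+J(y^+-y)+\mu J^{-T}(y^+-y)=0 .$$

For $y^+=D_tz$, multiplying by $\Lambda_t^{-1}$ turns this into

$$\Phi_t'(s)z-S(s)-2t^\sigma s_0^2s_i\,\mathbf e+\mu\Lambda_t^{-2}\Phi_t'(s)^{-T}D_t^2(z-s)=0.\tag{4.3}$$

We have $\mu=O(t^{3\delta})$, $\|\Lambda_t^{-2}\|=t^{-6-2/\ell}$ and $\|D_t^2\|=t^2$. So the last term of (4.3) is $O(t^\kappa)$ for bounded $z$.

*Step 4: the sequence.* Let $\mathcal Z$ be the set of all sequences $\zeta_k=(h^{(k)},\theta_k)$, $k\ge0$, with $h^{(k)}_0=0$ and $\|\zeta_k-\zeta^*\|\le1$. It is convex, and compact in the product topology. Fix a small $t_0>0$ with $3t_0^\sigma\le1/2$. To each element of $\mathcal Z$ associate

$$t_{k+1}=\theta_kt_k^{1+\sigma},\qquad s^{(k)}=\mathbf 1+t_k^\sigma h^{(k)},\qquad x_k=D_{t_k}s^{(k)} .$$

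Since $1\le\theta_k\le3$, we have $0<t_{k+1}\le t_k/2$. Moreover $x_{k+1}=D_{t_k}z$ with

$$z=D_{\theta_kt_k^\sigma}\,s^{(k+1)}=\theta_kt_k^\sigma\,\mathbf e+O\big(t_k^{\sigma+\sigma/\ell}\big).$$

Insert this in (4.3), together with

$$\Phi_{t_k}'(s^{(k)})=B+O(t_k^\sigma),\qquad S(s^{(k)})=t_k^\sigma S'(\mathbf 1)h^{(k)}+O(t_k^{2\sigma}),$$

and divide by $t_k^\sigma$. We find that $x_{k+1}$ is the iterate following $x_k$ if and only if

$$L\zeta_k-2\mathbf e+R_k=0.\tag{4.4}$$

The remainder $R_k$ is a continuous function of $\zeta_0,\dots,\zeta_{k+1}$. It satisfies $\|R_k\|\le Ct_k^\nu$, where $\nu=\min\{\sigma/\ell,\kappa-\sigma\}>0$. The constant $C$ does not depend on $k$, on the element of $\mathcal Z$, or on small $t_0$.

Choose $t_0$ with $C\|L^{-1}\|t_0^\nu\le1$. Then $(\zeta_k)\mapsto(\zeta^*-L^{-1}R_k)$ maps $\mathcal Z$ continuously into itself. By the Schauder-Tychonoff theorem it has a fixed point, which solves (4.4) for all $k$. For this fixed point $\theta_k\to2$ and $\|x_k\|/t_k\to1$. Therefore $\|x_{k+1}\|/\|x_k\|^p\to2$. □

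**Corollary 4.1:** *Fix $\alpha,\delta>0$ in (1.3). The following statement is true if and only if $1\le\delta\le4/3$: for every polynomial system, each sequence (1.2) converging to a solution converges quadratically or slowly.*

*Proof:* For $\delta\ge1$ use Theorems 2.1 and 4.2. For $\delta<1$, the function $F(x)=x$ gives $x^+=\alpha|x|^\delta x/(1+\alpha|x|^\delta)$, so the exact order is $1+\delta\in(1,2)$. □

Finally, we show that case (c) of Theorem 2.1 cannot include $\delta=2$, the choice of [13]. The reduction to a scalar recursion below is in the spirit of the analysis of Newton's method in [8].

**Theorem 4.3:** *Let $\delta=2$ and $q\in(0,1/2)$. There are constants $a,c>0$ such that, for*

$$F(x,y)=\big(y+cx^2,\ \ x^3-ax(y+cx^2)\big),$$

*all starting points in a nonempty open set give sequences converging to $0$ with $e_{k+1}/e_k\to q$. The origin is the only solution, and $J(0)$ has rank one.*

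*Proof:* The last assertion is immediate. For $x\ne0$ write $y+cx^2=sx^2$. Describe a step $(d_x,d_y)$ by the numbers $\gamma,\xi$ defined by

$$d_x=-\gamma x,\qquad sx^2+2cx\,d_x+d_y=\xi x^3 .$$

The step (1.2) minimizes $x^{-6}(\|F+Jd\|^2+\mu\|d\|^2)$, which equals

$$\xi^2+\big(1-(3-as)\gamma-ax\xi\big)^2+\alpha\big(s^2+x^2(1-as)^2\big)\big(\gamma^2+x^2(x\xi-s+2c\gamma)^2\big).$$

This quadratic in $(\gamma,\xi)$ remains strictly convex at $x=0$. So its minimizer is analytic in $(x,s)$ near the line $x=0$, on which

$$\xi=0,\qquad\gamma=\gamma_0(s)=\frac{3-as}{(3-as)^2+\alpha s^2}.$$

In these variables the iteration is

$$x^+=(1-\gamma)x,\qquad s^+=\frac{c\gamma^2+x\xi}{(1-\gamma)^2}.\tag{4.5}$$

Put $\omega=1/(5-6q)$ and choose

$$a=\frac{\sqrt{\alpha(1-\omega^2)}}{\omega},\qquad s^*=\frac{3(1-\omega)}a,\qquad c=\frac{s^*q^2}{(1-q)^2}.$$

Substitution gives $\gamma_0(s^*)=(1+\omega)/(6\omega)=1-q$ and $\gamma_0'(s^*)=0$. Hence $(0,s^*)$ is a fixed point of (4.5). The derivative of (4.5) there is triangular with eigenvalues $q$ and $0$, so the fixed point attracts a neighborhood. For starting points in this neighborhood with $x\ne0$, we have $x_{k+1}/x_k\to q$ and $y_k=O(x_k^2)$. This proves the claim. □

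Two questions are not settled here. The dimension in Theorem 4.2 grows as $\delta$ decreases to $4/3$, and we do not know the threshold for a fixed rank deficiency of two or more. Also, that theorem provides individual sequences. We do not know whether, for $\delta$ just above $4/3$, a polynomial system can violate the gap on an open set of starting points.
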